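\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{}{,}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\ZM}{\mathcal{Z}_{\mathcal{M}}}
\newcommand{\G}{\mathcal{G}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{A short proof of type I error control for\\ covariate-adaptive randomization inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A randomization test in a matched observational study can be corrected for inexact matching by letting estimated propensity scores determine the permutation probabilities. Pimentel and Huang showed that the corrected test is asymptotically valid for $n$ matched units when a logistic propensity model is fitted on a separate sample of size $N$ with $n/N\to0$. We give a short, self-contained proof of this theorem. As the log odds of treatment move from their true values to their fitted values, the derivative of the rejection probability is a covariance, and the Cauchy--Schwarz inequality bounds it. The proof uses no information inequality and no limit theorem. Under the original hypotheses it shows that the type I error exceeds its nominal level by at most a constant times $\sqrt{n/N}$, for all $n$ and $N$. We also prove the accompanying sensitivity analysis theorem in a few lines. \textbf{Keywords:} exponential family, matching, propensity score, randomization test, sensitivity analysis.
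\end{abstract}

\section{Introduction}

\subsection{Revisiting a guarantee for inexactly matched designs}

In a randomized experiment the distribution of treatment is known, so a sharp null hypothesis can be tested exactly with no model for the outcome. A matched observational study aims at the same kind of test by comparing each treated unit with similar controls. Matched units seldom have the same propensity score, however, and a test that regards them as equally likely to be treated can reject too often even in large samples \citep{guo2023}.

Covariate-adaptive randomization inference, introduced by \citet{pimentel2024}, gives each unit in a matched set a chance of treatment proportional to its estimated propensity odds. The main guarantee for the method is their Theorem 2.\footnote{Theorem numbers and comments on proofs refer to the arXiv version of that paper dated November 14, 2023.} Suppose that the covariates are bounded and that a correct logistic model is fitted on a pilot sample much larger than the matched sample. Then the limiting type I error is at most the nominal level.

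Their proof, the only one we know, has several stages. A result adapted from \citet{berrett2020} bounds the excess error by a total variation distance, and Pinsker's inequality bounds that distance through a sum of Kullback--Leibler divergences. The divergences are computed for the logistic model and expanded to second order. Asymptotic normality of the maximum likelihood estimator then controls the remainder, and a final argument converts convergence in probability into a bound on the level.

We bypass these stages by differentiating the rejection probability itself. This takes a few lines and works for any propensity model. All that remains is a rough bound on the error of the fitted coefficients, which we prove directly from concavity of the log likelihood.

Section \ref{sec:setup} describes the design and the test. Section \ref{sec:error} states the bounds on type I error, and Section \ref{sec:sens} treats sensitivity analysis. Section \ref{sec:discussion} compares the arguments with earlier work. The appendix contains the proofs, which rely on no cited result.

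\section{Framework and notation}
\label{sec:setup}

\subsection{The distribution of treatment within matched sets}

We work in the setting of \citet[\S\S2--4]{pimentel2024}. Each individual in a population has covariates $X\in\mathbb{R}^d$, a treatment indicator $Z$, and potential outcomes $Y(1)$ and $Y(0)$. The propensity score is $\lambda(x)=P(Z=1\mid X=x)\in(0,1)$. A design $\mathcal{M}$ places $n$ sampled individuals in $K$ disjoint sets. Set $k$ consists of units $k1,\ldots,kn_k$, exactly one of which is treated, and the sizes $n_k$ are unrestricted. Write $\ZM$ for the set of vectors in $\{0,1\}^n$ with a single one in each matched set. An estimate $\widehat\lambda$, also with values in $(0,1)$, is computed from a separate pilot sample of $N$ independent draws from the population.

For $\eta\in\mathbb{R}^n$ define a distribution on $\ZM$, with expectation $E_\eta$, by
\begin{equation}
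\label{eq:law}
F_\eta(\bz)=\frac{\exp(\eta^T\bz)}{\sum_{\bz'\in\ZM}\exp(\eta^T\bz')}
=\prod_{k=1}^K\frac{\sum_i z_{ki}e^{\eta_{ki}}}{\sum_i e^{\eta_{ki}}}.
\end{equation}
This is the law of independent Bernoulli variables with log odds $\eta_{ki}$, conditioned to lie in $\ZM$. The product form shows that the matched sets are independent under every distribution of this type. From now on $\eta_{ki}=\operatorname{logit}\lambda(X_{ki})$ and $\widehat\eta_{ki}=\operatorname{logit}\widehat\lambda(X_{ki})$ denote the true and fitted log odds.

Let $\G$ consist of the matched sets, their covariates and potential outcomes, and the pilot sample. Like Pimentel and Huang, we regard the matched sets as fixed when treatment is permuted within them. In this framework, absence of unobserved confounding gives
\begin{equation}
\label{eq:model}
\bZ\mid\G\;\sim\;F_\eta,
\end{equation}
which is their equation (2).

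\subsection{The covariate-adaptive test}

Under the sharp null hypothesis $\mathbf{Y}(1)=\mathbf{Y}(0)$, the observed outcomes are determined by $\G$. Given $\G$, any test statistic is therefore a function $T(\bz)$ of the assignment alone. The covariate-adaptive test rejects when $p=p(\bZ)\le\alpha$, where
\[
p(\bz)=F_{\widehat\eta}\{\bz':T(\bz')\ge T(\bz)\}.
\]
Let $\phi$ be the indicator of the rejection region $A=\{\bz:p(\bz)\le\alpha\}$. We use only two properties of the test:
\begin{equation}
\label{eq:level}
0\le\phi\le1,\qquad E_{\widehat\eta}\,\phi\le\alpha.
\end{equation}
To check the second, suppose $A$ is nonempty and let $\bz^*$ minimize $T$ over $A$. Then $A\subseteq\{T\ge T(\bz^*)\}$, so $F_{\widehat\eta}(A)\le p(\bz^*)\le\alpha$.

Our bounds hold for every test satisfying (\ref{eq:level}), with $\phi(\bz)$ its probability of rejecting at $\bz$. This includes the usual Monte Carlo test, which ranks $\bZ$ among itself and independent draws from $F_{\widehat\eta}$.

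\section{Bounding the effect of propensity score estimation}
\label{sec:error}

The first result holds however the propensity score is estimated from the pilot sample. Let
\[
r_k=\max_i(\widehat\eta_{ki}-\eta_{ki})-\min_i(\widehat\eta_{ki}-\eta_{ki})
\]
be the range of the errors in the log odds within set $k$.

\begin{theorem}
\label{thm:general}
Under (\ref{eq:model}) and the sharp null hypothesis,
\[
P(p\le\alpha\mid\G)\;\le\;\alpha+\frac14\Big(\sum_{k=1}^K r_k^2\Big)^{1/2}.
\]
\end{theorem}

Thus errors from different sets add in squares, and an error shared by all members of a set costs nothing. The proof, a single differentiation, is in Section \ref{app:general}. The constant $1/4$ is best possible. For one pair with $\widehat\eta=(0,0)$, $\eta=(r,0)$, $T(\bz)=z_{11}$ and $\alpha=1/2$, the rejection probability is $1/2+r/4+O(r^3)$.

In a logistic model each $r_k$ should have order $N^{-1/2}$, and this leads to the main theorem. Write $\sigma(a)=1/(1+e^{-a})$.

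\begin{theorem}
\label{thm:logistic}
Assume (\ref{eq:model}) and the sharp null hypothesis. Let $X$ have compact support, let $\lambda(x)=\sigma(\beta^Tx)$, and let $\widehat\lambda(x)=\sigma(\widehat\beta^Tx)$, where $\widehat\beta$ maximizes the likelihood of the pilot sample. There is a constant $C$, depending only on $\beta$ and the distribution of $X$, such that for all $n$, $N$ and $\alpha\in[0,1]$,
\[
P(p\le\alpha)\;\le\;\alpha+C\sqrt{n/N}.
\]
In particular, $\limsup P(p\le\alpha)\le\alpha$ whenever $n/N\to0$.
\end{theorem}

The last sentence is Theorem 2 of \citet{pimentel2024}. We do not assume that $\beta$ is identified. If the likelihood has several maximizers, any of them may be used; if it has none, the test may be defined arbitrarily. The proof is in Section \ref{app:logistic}.

The same proof shows how little compactness matters. Let $|\cdot|$ be the Euclidean norm and let $D_k=\max_{i,j}|X_{ki}-X_{kj}|$ be the diameter of set $k$. If compact support is weakened to $E|X|^2<\infty$, then
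\begin{equation}
\label{eq:diam}
P(p\le\alpha)\;\le\;\alpha+C'\left(\frac{1+E\sum_kD_k^2}{N}\right)^{1/2},
\end{equation}
where $C'$ again depends only on $\beta$ and the distribution of $X$. Close matches therefore reduce the pilot sample size needed for the guarantee.

\section{Sensitivity analysis for unobserved confounding}
\label{sec:sens}

The family (\ref{eq:law}) also describes the sensitivity model of \citet[\S4]{rosenbaum2002}. Here unit $ki$ has log odds of treatment $\kappa_{ki}+\gamma u_{ki}$, where $\kappa_{ki}$ is a function of its observed covariates, $u_{ki}\in[0,1]$ is unobserved, and $\gamma\ge0$. Consider a sum statistic $T(\bz)=\sum_{k,i}z_{ki}f_{ki}$, with units labeled so that $f_{k1}\le\cdots\le f_{kn_k}$ in each set. For a nondecreasing function $\psi$, put
\[
\omega(\bu)=E_{\kappa+\gamma\bu}\,\psi\{T(\bZ)\}.
\]
When $\psi$ is the indicator of reaching the observed value of $T$, this is the one-sided p-value under confounder $\bu$. Let $U^+$ and $U^-$ be the sets of vectors in $\{0,1\}^n$ that are, respectively, nondecreasing and nonincreasing within every matched set.

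\begin{theorem}
\label{thm:sens}
For every $\bu\in[0,1]^n$,
\[
\min_{\bu'\in U^-}\omega(\bu')\;\le\;\omega(\bu)\;\le\;\max_{\bu'\in U^+}\omega(\bu').
\]
\end{theorem}

This is Theorem 3 of \citet{pimentel2024}; the case of exact matching goes back to \citet{rosenbaum1990}. The proof, in Section \ref{app:sens}, uses only the fact that a weighted average rises when weight is shifted toward the terms above it.

\section{Discussion}
\label{sec:discussion}

The limit statement in Theorem \ref{thm:logistic}, and the plan of first conditioning on the pilot sample, belong to \citet{pimentel2024}, who build on \citet[\S5]{berrett2020}. The total variation bound in Theorem 1 of Pimentel and Huang follows at once from (\ref{eq:level}), because $E_\eta\phi-E_{\widehat\eta}\phi\le d_{TV}(F_\eta,F_{\widehat\eta})$. The substance of their proof lies in estimating this distance, and Section \ref{app:general} replaces that calculation. It also works with the conditional laws (\ref{eq:law}) throughout. The earlier calculation uses divergences between unconditioned Bernoulli variables, from which a further step is needed to reach those laws.

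A reader who accepts $\widehat\beta-\beta=O_p(N^{-1/2})$, which is less than the earlier proof quotes, can stop after Section \ref{app:general}. Theorem \ref{thm:general} then bounds the conditional excess error by $O_p(\sqrt{n/N})$, and bounded convergence gives the limit statement. Section \ref{app:logistic} removes even this quotation and supplies the finite-sample rate.

The tools we use are classical. The exponential form of the assignment distribution under a logistic model was exploited by \citet{rosenbaum1984}. Writing the derivative of an expectation as a covariance and applying Cauchy--Schwarz is the argument behind the Cram\'er--Rao inequality \citep{rao1945}. Theorem \ref{thm:general} could also be derived from Pinsker's inequality and the lemma of \citet{hoeffding1963}. A standard proof of that lemma already contains our variance bound, and applying the variance bound directly makes both results unnecessary. Locating a maximizer by concavity is likewise standard; see \citet{fahrmeir1985}, \citet{hjort1993} and \citet[\S4.1]{chardon2024}. Our version combines the noise in the score and in the curvature into one random radius, so that no exceptional probability has to be estimated separately.

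The threshold step in Section \ref{app:sens} is the usual device of fractional programming \citep{dinkelbach1967}, and similar threshold solutions appear in the sensitivity analysis of \citet{zhao2019}. It replaces an argument through arrangement-increasing functions (Lemma 1 of Pimentel and Huang), a property that can fail when $\kappa$ varies within a set. For example, take one set with odds $e^{\kappa}=(1,2,1)$, scores $f=(1,2,3)$, $e^\gamma=2$ and $\psi(t)=1\{t\ge3\}$. Changing $\bu$ from $(1,0,0)$ to the more concordant $(0,1,0)$ lowers $\omega$ from $1/5$ to $1/6$. Our proof shows that their theorem is unaffected.

Finally, Theorems \ref{thm:general} and \ref{thm:logistic} keep the scope of the original results: the matched sets are fixed and the propensity score is fitted on separate data. Other work addresses neighboring questions. \citet{pimentelyu2024} account for dependence of the match on the observed treatments. \citet{heng2026} change the procedure so that it reflects uncertainty in the fitted scores, and \citet{jin2026} studies when the uniform test is asymptotically valid without any correction.

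\appendix
\section{Appendix}

\subsection{Proof of Theorem \ref{thm:general}}
\label{app:general}

\begin{proof}
Condition on $\G$ and put $S(\bz)=(\widehat\eta-\eta)^T\bz$. Let a subscript $t$ refer to the distribution $F_{\eta+t(\widehat\eta-\eta)}$, so that
\[
E_t\phi=\frac{E_\eta(\phi\,e^{tS})}{E_\eta(e^{tS})}.
\]
The expectations are finite sums, and the quotient rule gives
\[
\frac{d}{dt}E_t\phi=E_t(\phi S)-E_t\phi\,E_tS=\Cov_t(\phi,S).
\]
A variable confined to an interval of length $r$ is within $r/2$ of the midpoint, so its variance is at most $r^2/4$. Hence $\Var_t\phi\le1/4$. Also $\Var_tS\le\sum_kr_k^2/4$, since $S$ is a sum of independent contributions from the matched sets and the $k$th has range $r_k$. By Cauchy--Schwarz, $|\Cov_t(\phi,S)|\le\frac14(\sum_kr_k^2)^{1/2}$. Using (\ref{eq:model}) and (\ref{eq:level}),
\[
P(p\le\alpha\mid\G)=E_\eta\phi=E_{\widehat\eta}\phi-\int_0^1\Cov_t(\phi,S)\,dt\le\alpha+\frac14\Big(\sum_kr_k^2\Big)^{1/2}.\qedhere
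\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:logistic}}
\label{app:logistic}

Almost surely, the likelihood and the scores of all sampled units depend on a coefficient vector only through its projection on the span of the support of $X$. We may therefore take this span to be $\mathbb{R}^d$. (If it is $\{0\}$, then $\widehat\eta=\eta$ and (\ref{eq:level}) already gives the result.)

\begin{lemma}
\label{lem:mle}
In the logistic model with $E|X|^2<\infty$, there is a function $\rho\ge0$ of the pilot sample with the following properties. First, $E\rho^2\le c^2/N$, where $c>0$ depends only on $\beta$ and the distribution of $X$. Second, when $\rho<1$ the likelihood has a maximizer, and every maximizer satisfies $|\widehat\beta-\beta|\le\rho$.
\end{lemma}

\begin{proof}
Write $\mathbb{P}_N$ for the average over the pilot sample, so the normalized log likelihood is $\ell(b)=\mathbb{P}_N\{Zb^TX-\log(1+e^{b^TX})\}$. Put $w(x)=\sigma'\{(1+|\beta|)|x|\}$. Since $\sigma'$ is even and decreases on $[0,\infty)$, we have $\sigma'(b^Tx)\ge w(x)>0$ whenever $|b-\beta|\le1$. The matrix $H=E\{w(X)XX^T\}$ has smallest eigenvalue $\mu>0$, because the support of $X$ spans $\mathbb{R}^d$. With $\|\cdot\|$ the Frobenius norm, define
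\[
\xi=\mathbb{P}_N[\{Z-\sigma(\beta^TX)\}X],\qquad
\Delta=\mathbb{P}_N\{w(X)XX^T\}-H,\qquad
\rho=\frac{|\xi|+\|\Delta\|}{\mu}.
\]
Both $\xi$ and $\Delta$ are centered averages of $N$ independent terms. Before centering each term has norm at most $|X|$, since $w(x)|x|\le e^{-|x|}|x|\le1$. Hence $E|\xi|^2$ and $E\|\Delta\|^2$ are at most $E|X|^2/N$, and the first property holds with $c^2=4E|X|^2/\mu^2$.

For a unit vector $v$, let $h(t)=\ell(\beta+tv)$. Then $h'(0)=v^T\xi$, and
\[
-h''(t)=\mathbb{P}_N[\sigma'\{(\beta+tv)^TX\}(v^TX)^2]
\]
is nonnegative for all $t$ and is at least $v^T(H+\Delta)v\ge\mu-\|\Delta\|$ for $0\le t\le1$. Integrating, for $t\ge0$,
\[
h'(t)\le|\xi|-\min(t,1)(\mu-\|\Delta\|)\le\mu\{\rho-\min(t,1)\}.
\]
If $\rho<1$, then $\ell$ strictly decreases beyond distance $\rho$ along every ray from $\beta$. Its maximum over the compact ball $\{b:|b-\beta|\le\rho\}$ is thus the global maximum, and no point outside the ball attains it.
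\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:logistic}]
Choose $R\ge1$ with $|X|\le R$ almost surely. If $\rho<1$, the lemma gives $r_k\le2R\rho$ for every $k$, so by Theorem \ref{thm:general} and $K\le n$,
\[
P(p\le\alpha\mid\G)\le\alpha+R\sqrt n\,\rho.
\]
This also holds if $\rho\ge1$, because the right side is then at least one. Taking expectations and using $E\rho\le c/\sqrt N$ proves the theorem with $C=Rc$.
\end{proof}

To obtain (\ref{eq:diam}), use $r_k\le D_k\rho$ when $\rho<1$. The same two cases give $P(p\le\alpha\mid\G)\le\alpha+\rho\,(1+\sum_kD_k^2)^{1/2}$. Taking expectations and applying Cauchy--Schwarz yields (\ref{eq:diam}) with $C'=c$.

\subsection{Proof of Theorem \ref{thm:sens}}
\label{app:sens}

\begin{proof}
Fix $\bu$ and a matched set $k$. Put $m=\omega(\bu)$ and $h_i=E_{\kappa+\gamma\bu}[\psi\{T(\bZ)\}\mid Z_{ki}=1]$. Since the sets are independent, $h_i=E\,\psi(f_{ki}+T_{-k})$, where $T_{-k}$ is the contribution of the other sets to $T$. Thus $h_i$ is nondecreasing in $i$ and does not depend on $u_{k1},\ldots,u_{kn_k}$. Moreover, $m$ is the average of the $h_i$ with weights $e^{\kappa_{ki}+\gamma u_{ki}}$.

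Define $\bu'$ by setting $u'_{ki}=1\{h_i>m\}$ in set $k$ and leaving the other sets unchanged. The weights weakly increase where $h_i>m$ and weakly decrease elsewhere, so
\[
\sum_ie^{\kappa_{ki}+\gamma u'_{ki}}(h_i-m)\;\ge\;\sum_ie^{\kappa_{ki}+\gamma u_{ki}}(h_i-m)=0.
\]
Hence $\omega(\bu')\ge\omega(\bu)$, and $\bu'$ is binary and nondecreasing in set $k$. Applying this step to $k=1,\ldots,K$ in turn produces an element of $U^+$ without lowering $\omega$, which proves the upper bound. Taking $u'_{ki}=1\{h_i<m\}$ instead reverses the inequality and produces an element of $U^-$, which proves the lower bound.
\end{proof}

\end{document}
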